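# On the Price of Local Information in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained online convex optimization with local information. After each action, the algorithm receives one gradient of the loss and sees the constraint function only within distance $\mathsf{dist}$ of the action. Vaze bounded the dynamic regret and the constraint violation in this model by a multiple of the path-length, assuming that all functions are smooth and strongly convex. He asked for the best dependence on $\mathsf{dist}$ and for an extension beyond strong convexity. We keep the assumptions on the losses and allow arbitrary convex Lipschitz constraints. Up to logarithmic factors, we determine the minimax regret in terms of $\mathsf{dist}$, the dimension $n$, the horizon, the path-length, and the number of times the problem changes. Let $\rho$ be the diameter divided by $\mathsf{dist}$. The price per unit of path-length is $\min\{\rho^2,\sqrt n\,\rho\}$ when the problem can change in every slot, and $\min\{\rho^{2/3},n\}$ when it changes rarely. One deterministic algorithm attains these and all intermediate rates, without being told when or how often changes occur. For strongly convex constraints, the dimension-free price for deterministic algorithms is $\Theta(\rho)$.

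## I. Introduction

In online convex optimization (OCO), an algorithm picks an action $a_t$ in slot $t$ and only then learns about the convex loss $f_t$. Its dynamic regret is measured against the per-slot optimizers $x_t^\star$, and is usually bounded through their path-length [2]
$$V=\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|.$$
For smooth and strongly convex losses, one gradient per slot suffices for regret $O(1+V)$ [3].

In constrained OCO, each slot also has a constraint $g_t(x)\le0$ that is unknown when $a_t$ is picked. The primal-dual algorithms of [4]–[6] have guarantees that grow polynomially with $T$; see [7] for recent developments. Vaze [1] removed the dependence on $T$ in a model where the constraint is revealed on a ball of radius $\mathsf{dist}$ around $a_t$. For smooth and strongly convex $f_t$ and $g_t$, he gave a bound proportional to $1+V$, with a coefficient that grows as $1/\mathsf{dist}$. He left open whether this scaling is optimal, and what happens without strong convexity.

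Local information matters most when $g_t$ is not smooth, for instance when it is the maximum of many constraints. The closest results for this case concern a single fixed problem. Let $D$ be the diameter of the action set and $\rho=D/\mathsf{dist}$. Repeated minimization over the current ball reaches a minimizer in $O(\rho^2)$ steps [8]. Carmon et al. [9], building on [10], reach high accuracy in $\tilde O(\rho^{2/3})$ steps and show that this is optimal in high dimension. Their analysis combines function values from all earlier steps, so it does not apply if the function is replaced along the way.

Two other lines of work are related. Convex body chasing [11], [12] follows moving sets, but sees each set completely. Low-regret cutting-plane methods [13], [14] use only separating hyperplanes, but do not control the distance to the target.

In this paper, we determine what locality costs when the problem changes over time. Our algorithm is an accelerated method that tolerates unannounced changes. It keeps two points, an *anchor* and a *guide point*, and searches the segment between them. Every search yields a halfspace that contains the optimizer, up to the optimizer's movement during the search. If the optimizer is close to the boundary of this halfspace, the anchor's optimality gap drops sharply. Hence, if a problem stays unsolved for $\tau$ searches, most of the halfspaces contain its optimizer at depth about $\tau\cdot\mathsf{dist}$. An online learner that steers the guide point can receive only a limited number of such deep halfspaces per unit of path-length.

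Our contributions.

- We characterize the minimax regret by the quantity $N$ in (1), up to logarithmic factors and for a fixed condition number of the losses (Theorems 2 and 3). The constraints need no smoothness or strong convexity, and their Slater margin enters only through a logarithm.
- We obtain the following optimal coefficients of the path-length. In every row, the losses may change in every slot.

| Constraints | Coefficient | Theorems |
|---|---|---|
| convex, changing in every slot | $\tilde\Theta(\min\{\rho^2,\sqrt n\,\rho\})$ | 2, 3 |
| strongly convex, changing in every slot, large $n$ | $\Theta(\rho)$ | 5 |
| convex, changing $O(1+V/D)$ times | $\tilde\Theta(\min\{\rho^{2/3},n\})$ | 3, 4 |

- The lower bound in Theorem 3 also holds for randomized algorithms, unless $n$ or $\rho$ is polylogarithmic in $T$. For one fixed problem, it shows that the exponent $2/3$ of [9] is reached already in dimension about $\rho^{2/3}$, the smallest possible.

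Notation: $\mathcal B(x,r)$ is the closed Euclidean ball with center $x$ and radius $r$, $\mathrm{Proj}(x,A)$ is the point of $A$ nearest to $x$, and $s^+=\max\{s,0\}$.

## II. System Model

The slots are $t=1,\dots,T$. Actions belong to a known compact convex set $\chi\subset\mathbb R^n$ with nonempty interior and diameter at most $D$.

On $\chi$, each loss $f_t$ is $\nu_f$-strongly convex, $L_f$-smooth and $\mathcal L_f$-Lipschitz. We write $\kappa=L_f/\nu_f$. Each $g_t$ is convex and $\mathcal L_g$-Lipschitz, with $\min_\chi g_t\le-\sigma<0$. These constants are known. The optimizer $x_t^\star$ minimizes $f_t$ over $\chi_t=\{x\in\chi:g_t(x)\le0\}$.

Information structure: after playing $a_t$, the algorithm receives $\nabla f_t(a_t)$ and the *view*, which is the restriction of $g_t$ to $\chi\cap\mathcal B(a_t,\mathsf{dist})$. We assume $0<\mathsf{dist}\le D$.

**Remark 1.** The view is the feedback described in [1, Remark 1]. It contains $g_t(a_t)$, the subgradients at $a_t$, and the local feasible set, which are what the algorithm of [1] uses. Our algorithm also uses the values of $g_t$ at infeasible points of the ball.

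As in [1], the dynamic regret and the constraint violation penalty are two-sided:
$$R_d=\sum_{t=1}^T|f_t(a_t)-f_t(x_t^\star)|,\qquad P_g=\sum_{t=1}^T|g_t(a_t)-g_t(x_t^\star)|.$$
Both are controlled by the tracking error $\mathsf{Err}=\sum_t\|a_t-x_t^\star\|$, since $R_d\le\mathcal L_f\mathsf{Err}$ and $P_g\le\mathcal L_g\mathsf{Err}$.

A *frame* is a maximal interval of slots on which $(f_t,g_t)$ is constant. Let $S$ be the number of frames, so that $S=T$ places no restriction on the sequence. Let $W=\max\{1,V/D\}$, and note that $W\le S$. The algorithm knows neither $S$, nor $W$, nor the frame boundaries. Define
$$N=\min\Big\{T,\;\; nS,\;\; W\rho^2,\;\; W\sqrt n\,\rho,\;\; (WS^2\rho^2)^{1/3},\;\; (WS\sqrt n\,\rho)^{1/2}\Big\}.\tag{1}$$
Comparing terms gives $N\ge\min\{S,W\rho\}\ge W$. The two extreme cases are
$$N=\min\{T,\,W\rho^2,\,W\sqrt n\,\rho\}\ \text{ if }S=T,\qquad N=\min\{T,\,Wn,\,W\rho^{2/3}\}\ \text{ if }S=W.$$

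## III. Algorithm

We first absorb the constraint into the objective. Put
$$\Lambda=\mathcal L_fD/\sigma,\qquad h_t=\Lambda g_t^+,\qquad F_t=f_t+h_t .$$
Any $x\in\chi$ becomes feasible after moving at most $Dg_t^+(x)/\sigma$ towards a minimizer of $g_t$. Therefore $F_t(x)\ge f_t(x_t^\star)=F_t(x_t^\star)$, and $x_t^\star$ minimizes $F_t$ over $\chi$. The function $F_t$ is Lipschitz with constant $\mathcal L=\mathcal L_f+\Lambda\mathcal L_g$.

**Probes.** Suppose that $y$ is played in slot $t$. For $\lambda\ge2L_f$, define
$$y(\lambda)=\arg\min_{p\in\chi}\Big\{\langle\nabla f_t(y),p\rangle+h_t(p)+\frac\lambda2\|p-y\|^2\Big\}.\tag{2}$$
A local minimizer of a convex function is global. So the feedback determines whether $\|y(\lambda)-y\|<\mathsf{dist}$, and in that case it determines $y(\lambda)$.

Set $r=\mathsf{dist}/(16\kappa)$. To *probe* $y$ means to play it for one slot. The probe is a *hit* if $\|y(2L_f)-y\|\le r$, and a *miss* otherwise. The point $y(\lambda)$ is continuous in $\lambda$ and tends to $y$ as $\lambda\to\infty$. After a miss we can therefore choose $\lambda>2L_f$ with $\|y(\lambda)-y\|=r$. The probe returns
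$$\lambda,\qquad y^+=y(\lambda),\qquad e=(y-y^+)/r .$$

**Subroutine LINE$(x,z)$.** The *slope* of a probe is $s=\langle e,z-x\rangle$.

1. Probe $x$. If $s\ge0$, set $y_1=y_2=x$ and $(w_1,w_2)=(1,0)$, and go to step 4.
2. Probe $z$. If $s\le0$, set $y_1=y_2=z$ and $(w_1,w_2)=(1,0)$, and go to step 4.
3. Bisect the segment $[x,z]$, keeping probed endpoints $y_1,y_2$ with slopes $s_1<0\le s_2$, until $\|y_1-y_2\|\le r/4$. Choose $w_1,w_2\ge0$ with $w_1+w_2=1$ and $w_1s_1+w_2s_2=0$.
4. With $(\lambda_i,y_i^+,e_i)$ the output of the probe at $y_i$, return
$$e=w_1e_1+w_2e_2,\qquad x'=\frac{\sum_i(w_i/\lambda_i)\,y_i^+}{\sum_iw_i/\lambda_i}.$$

Note that $\|e\|\le1$ and $x'\in\chi$. With $\ell=\lceil\log_2(4D/r)\rceil$, one call takes at most $\ell+2$ slots.

**Guides.** A guide holds a point $z\in\chi$ and updates it whenever it receives a vector $e$. One type of guide uses the following result of Sellke [11, Theorem 1.1].

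> A player in $\mathbb R^n$ starts at $p_1$ and receives at most $T$ nonnegative convex functions $c_1,c_2,\dots$. After seeing $c_k$ it moves to $p_{k+1}$, paying movement $\|p_{k+1}-p_k\|$ and service $c_k(p_{k+1})$. Let OPT be the least total cost in hindsight. There is a deterministic player with total service at most OPT and total movement at most $C_n\,\mathrm{OPT}$, where $1\le C_n=O(\sqrt{n\log 2T})$.

We use $O(\ell)$ guides. For each $\eta\in\{r/4,r/2,r,2r,\dots\}$ with $\eta\le D$, there is one gradient guide and one chasing guide. There is also a single centroid guide.

- The *gradient guide* updates $z\leftarrow\mathrm{Proj}(z-\eta e,\chi)$.
- The *chasing guide* runs Sellke's player from a point of $\chi$, and $z$ is the projection of the player's position onto $\chi$. On receiving $e$, it gives the player the function
$$c(p)=\frac1{C_n}\Big[\big(\eta-\langle e,z-p\rangle\big)^++\|p-\mathrm{Proj}(p,\chi)\|\Big].$$
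- The *centroid guide* keeps a convex body $Q$, and $z$ is its centroid. It updates $Q\leftarrow\{p\in Q:\langle e,p-z\rangle\le0\}$. It sets $Q=\chi$ initially and after every $3n\ell$ updates.

**Algorithm 1.**

1. Initialize the guides, and give each its own anchor $x\in\chi$.
2. *Search round.* For each guide in turn, run LINE$(x,z)$ on its anchor and its point, obtaining $(e,x')$. As soon as a probe hits, discard the whole round and go to step 4.
3. The round is now *complete*. For each guide, set $x\leftarrow x'$ and update the guide with its vector $e$. Go to step 2.
4. *Tracking run.* Starting from the slot of the hit, play $a_{t+1}=a_t(2L_f)$ for as long as $\|a_t(2L_f)-a_t\|<\mathsf{dist}$. When this test fails, go to step 2.

The key fact is that few rounds are completed. Let
$$\bar\rho=D/r=16\kappa\rho,\qquad H=\max\Big\{1,\ \ln\frac{\mathcal LD}{L_fr^2}\Big\}.$$

**Theorem 1.** *The number $M$ of complete rounds of Algorithm 1 satisfies*
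$$M=O\Big(\min\Big\{n\ell S,\;\; W\bar\rho^{\,2},\;\; WC_n\bar\rho,\;\; (WH^2S^2\bar\rho^{\,2})^{1/3},\;\; (WHSC_n\bar\rho)^{1/2}\Big\}\Big).$$

This gives the upper half of our main result. From here on, $\tilde O$ hides a factor $\kappa^2$ and a polynomial in $\ell$, $H$ and $\log 2T$.

**Theorem 2.** *For every sequence of functions as in Section II, Algorithm 1 has $\mathsf{Err}=\tilde O(DN)$. Consequently*
$$R_d=\tilde O(\mathcal L_fDN)\qquad\text{and}\qquad P_g=\tilde O(\mathcal L_gDN).$$

The matching lower bound is proved in Section IV. Its instances have $\kappa=1$ and $\ell,H=O(\log\rho)$.

**Theorem 3.** *Fix $n\ge2$, $\rho\ge64$ and budgets $1\le W\le S\le T$. Let $\chi=\mathcal B(0,2)$, $D=4$, $f_t(x)=\|x\|^2/2$, $\mathcal L_g=1$ and $\sigma=\mathsf{dist}^2/4$. For every deterministic algorithm, there is a sequence of constraints with at most $S$ frames and $V\le WD$ on which*
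$$2\,\mathsf{Err}\ \ge\ R_d\ =\ \Omega\big(N/\log^3 2T\big).$$
*If $\min\{n,\rho\}$ exceeds a large enough constant times $\log^2 2T$, the same holds in expectation for randomized algorithms, with a sequence fixed in advance.*

In (1), a change of the loss also starts a new frame. The next result shows that the fastest rate survives when only the constraint changes rarely.

**Theorem 4.** *Suppose that $g_t$ changes fewer than $S_g$ times, at unknown slots, while $f_t$ may change in every slot. There is a deterministic algorithm with*
$$\mathsf{Err}=\tilde O\big(\min\{n,\rho^{2/3}\}\,(V+S_gD)\big).$$

Theorem 3 with $S=W$ shows that this coefficient is optimal. Finally, we consider strongly convex constraints.

**Theorem 5.** *Suppose that every $g_t$ is also $\nu_g$-strongly convex, and let $G=\max\{\mathcal L_f/\nu_f,\ \mathcal L_g/\nu_g\}$.*

*(a) There is a deterministic algorithm with $\mathsf{Err}=O\big((\kappa+G/\mathsf{dist})(D+V)\big)$.*

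*(b) Let $n\ge\rho\ge576$, $W\ge1$ and $T\ge W\rho^{3/2}$. Every deterministic algorithm has $R_d=\Omega(W\rho)$ on some sequence with $V\le WD$, where $D,\nu_f,\nu_g,L_f,\mathcal L_f,\mathcal L_g$ are absolute constants.*

Part (b) is proved in Section IV. Theorem 4 and part (a) are proved in Section VI.

**Remark 2.** By Theorem 5, the scaling $1/\mathsf{dist}$ of [1] can be achieved without smoothness of $g_t$, and it is then optimal. By Theorems 2 and 3, dropping strong convexity as well squares the dimension-free coefficient.

**Remark 3.** The proofs of Theorems 1 and 2 use only that $h_t$ is convex and visible in the ball, and that $F_t$ is Lipschitz and minimized at $x_t^\star$. Suppose the view also shows $f_t$. We can then treat $\frac{\nu_f}2\|x\|^2$ as the loss and the rest of $F_t$ as $h_t$. In that case $f_t$ need not be smooth, and $\nu_f$ enters only through the logarithm $H$.

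We need a form of the standard proximal gradient inequality [18], proved in Section VI. We omit the slot index when it is clear.

**Lemma 6.** *Let $y\in\chi$, $\lambda\ge2L_f$ and $d=y-y(\lambda)$. For all $p\in\chi$,*
$$F(p)\ge F(y(\lambda))+\lambda\Big(\langle d,p-y\rangle+\frac34\|d\|^2\Big)+\frac{\nu_f}2\|p-y\|^2.\tag{3}$$
*If $\lambda=2L_f$ and $\delta=\|y-x^\star\|$, then*
$$\frac{\delta}{4\kappa}\le\|d\|\le\frac43\delta,\qquad \|y(2L_f)-x^\star\|\le\Big(1-\frac1{4\kappa}\Big)\delta.\tag{4}$$

*Proof of Theorem 2.* Let $\delta_t=\|a_t-x_t^\star\|$. Consider a tracking run, from its hit to its last slot, and let $V'$ be the path-length over these slots. By (4), $\delta_t\le4\kappa r=\mathsf{dist}/4$ at the hit. Within the run,
$$\delta_{t+1}\le\Big(1-\frac1{4\kappa}\Big)\delta_t+\|x_{t+1}^\star-x_t^\star\|.$$
Summing, as in [1], [3], shows that the run contributes at most $4\kappa(\mathsf{dist}/4+V')$ to $\mathsf{Err}$.

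If the run ends with a failed test, then (4) gives $\delta_t\ge\frac34\mathsf{dist}$ in its last slot. Hence $V'\ge\mathsf{dist}/2$, and the run contains a change of frame. The number of runs is therefore at most
$$\min\{S,\ 1+2V/\mathsf{dist}\}\le3N.$$
Together, the runs contribute at most $6\kappa V+\kappa\,\mathsf{dist}\le7\kappa DN$.

Every other slot belongs to a search round. There are $M$ complete rounds, at most $3N$ discarded rounds, and at most one round cut off by the horizon. Each takes $O(\ell^2)$ slots, and each slot contributes at most $D$. Theorem 1 and $M\le T$ give $M=\tilde O(N)$, which proves the claim. ∎

Before proving Theorem 1, we compare the algorithm with earlier ones. The algorithm of [1] always steps locally from its last action, whereas ours jumps to points it has not seen. Coupling a descent sequence with an online learner is a known route to acceleration [15]. So is choosing the coupling by a line search, which goes back to Nemirovski; see [16]. The point here is that the guides receive only normalized directions. These remain valid when the functions are replaced, so one guide can accumulate information across all frames. Function values are compared only within a frame, and only in the analysis.

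We prove Theorem 1 through three lemmas. By (3), a miss at $y$ satisfies
$$F(p)\ge F(y^+)+\lambda r\Big(\langle e,p-y\rangle+\frac34r\Big)\qquad\text{for all }p\in\chi.\tag{5}$$
Taking $p=x^\star$ and $p=y$ gives
$$\langle e,y-x^\star\rangle\ge\frac34r,\qquad F(y)-F(x^\star)\ge L_fr^2.\tag{6}$$

Number the complete rounds $k=1,\dots,M$. Let $u_k$ be the optimizer in the first slot of round $k$, and let $\Delta_k$ be the path-length within that round. Then $\sum_k\Delta_k\le V$ and $\sum_k\|u_{k+1}-u_k\|\le V$.

Fix a guide. Let $x_k$ and $z_k$ be its anchor and its point in round $k$, and let $e^{(k)}$ be the vector it receives. Define the *depth*
$$b_k=\langle e^{(k)},z_k-u_k\rangle .$$

**Lemma 7.** *In every complete round, $b_k\ge r/2-\Delta_k$. If the round lies within one frame, with objective $F$, then*
$$F(x_{k+1})-F(u_k)\le\Big(1-\frac r{2b_k}\Big)\big(F(x_k)-F(u_k)\big).\tag{7}$$

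*Proof.* Drop the index $k$ and use the notation of LINE. In all three of its cases,
$$\langle e,x-y_1\rangle\ge0\qquad\text{and}\qquad\langle e,z-y_1\rangle\ge0.\tag{8}$$
In steps 1 and 2, one product is zero and the other is nonnegative by the slope test. In step 3, $e$ is orthogonal to the segment.

Apply (6) in the slot in which $y_i$ was probed. The optimizer of that slot is within $\Delta$ of $u$, so $\langle e_i,y_i-u\rangle\ge\frac34r-\Delta$. Since $\|y_1-y_2\|\le r/4$, averaging gives $\langle e,y_1-u\rangle\ge r/2-\Delta$. By (8), $b\ge\langle e,y_1-u\rangle$. This proves the first claim.

Now suppose that the round lies within one frame. Let $\gamma=r/\sum_i(w_i/\lambda_i)$. Average the two instances of (5) with weights proportional to $w_i/\lambda_i$. By convexity of $F$,
$$F(p)\ge F(x')+\gamma\big(\langle e,p-y_1\rangle+r/2\big)\qquad\text{for all }p\in\chi.$$
Taking $p=x$ and $p=u$, and using (8), gives
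$$F(x)-F(x')\ge\gamma r/2,\qquad F(x')-F(u)\le\gamma\,(b-r/2).$$
Since $b\ge r/2$, we get $F(x')-F(u)\le(2b/r-1)\big(F(x)-F(x')\big)$. This rearranges to (7). ∎

Let $m(\eta)$ be the number of complete rounds with $b_k<\eta$.

**Lemma 8.** *For every guide, $m(r/4)\le4V/r$. Moreover, $m(\eta)\le10HS\eta/r$ for all $\eta\ge r/4$.*

*Proof.* By Lemma 7, $b_k<r/4$ forces $\Delta_k>r/4$. This gives the first bound.

For the second, fix a frame. The complete rounds lying within it are consecutive, and the anchor changes only in complete rounds. Consider the gap $F(x_k)-F(u_k)$ over these rounds. It is at most $\mathcal LD$. By (7), it never increases, and it is multiplied by at most $\exp(-r/(2\eta))$ whenever $b_k<\eta$.

LINE always probes the anchor, and in a complete round this probe misses. By (6), the gap is therefore at least $L_fr^2$ at the start of each of these rounds. So at most $1+2H\eta/r$ of them have $b_k<\eta$.

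Fewer than $S$ rounds meet more than one frame. Thus $m(\eta)\le S(2+2H\eta/r)\le10HS\eta/r$. ∎

**Lemma 9.** *Suppose that $m(\eta)\le M/4$ for a guide with parameter $\eta$. If it is a gradient guide, then $M\le10WD^2/\eta^2$. If it is a chasing guide, then $M\le12WC_nD/\eta$.*

*Proof.* Since $b_k\ge-\Delta_k$, the hypothesis gives
$$\sum_k(\eta-b_k)^+\le\eta M/4+V.\tag{9}$$

For the gradient guide, we argue as in [2]. We have
$$\|z_{k+1}-u_k\|^2\le\|z_k-u_k\|^2-2\eta b_k+\eta^2.$$
Replacing $u_k$ by $u_{k+1}$ increases the left side by at most $2D\|u_{k+1}-u_k\|$. Summing gives
$$2\eta\sum_kb_k\le D^2+2DV+M\eta^2.$$
By (9), $\sum_kb_k\ge\frac34\eta M-V$. Hence $M\eta^2/2\le D^2+2DV+2\eta V\le5WD^2$.

For the chasing guide, let $p_k$ be the player's position, so that $z_k=\mathrm{Proj}(p_k,\chi)$. Since $\|e^{(k)}\|\le1$,
$$\eta\le\big(\eta-\langle e^{(k)},z_k-p_{k+1}\rangle\big)^++\|z_k-p_k\|+\|p_k-p_{k+1}\|.$$
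Sum over $k$ and use $z_1=p_1$. The right side is at most $C_n$ times the service, plus the movement. Thus $M\eta\le2C_n\mathrm{OPT}$.

An offline player can move to $u_k$ in round $k$. By (9),
$$\mathrm{OPT}\le D+V+\frac{\eta M/4+V}{C_n}.$$
Therefore $M\eta/2\le2C_n(D+V)+2V\le6WC_nD$. ∎

*Proof of Theorem 1.* Consider the centroid guide, and suppose that a whole period of $3n\ell$ complete rounds lies in one frame, with optimizer $u$. Each of these rounds has $b_k\ge r/2$. So $e^{(k)}\ne0$, and no cut removes any point of $u+\frac r{2D}(\chi-u)$. This set has volume $(r/(2D))^n\mathrm{vol}(\chi)$.

By Grünbaum's theorem [17], a cut through the centroid keeps at most a fraction $1-\exp(-1)<\exp(-1/3)$ of the volume. After the period, less than $\exp(-n\ell)\,\mathrm{vol}(\chi)$ remains, which is a contradiction. Every full period therefore contains a change of frame, and $M\le3n\ell S$.

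Next, use the two guides with $\eta=r/4$. By Lemma 8, either $M<16V/r\le16W\bar\rho$, or Lemma 9 applies to both. In either case,
$$M=O(W\bar\rho^{\,2})\qquad\text{and}\qquad M=O(WC_n\bar\rho).\tag{10}$$

It remains to show that
$$M^3=O(WH^2S^2\bar\rho^{\,2})\qquad\text{and}\qquad M^2=O(WHSC_n\bar\rho).\tag{11}$$
If $M\le40HS$, this follows from (10). Otherwise, let $\eta$ be the largest guide parameter with $\eta\le Mr/(40HS)$. By Lemma 8, Lemma 9 applies to both guides with this parameter.

If $\eta>D/2$, Lemma 9 gives $M\le40W\le40S$, which we have excluded. So $2\eta$ is also a guide parameter, and hence $\eta>Mr/(80HS)$. Substituting this into the two bounds of Lemma 9 gives (11). ∎

## IV. Lower Bounds

The constructions hide one bit of the optimizer behind a convex function that the algorithm has too little time to minimize. They draw on the maximum-of-coordinates functions of [19] and on the hypercube example for convex body chasing [20].

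Throughout, $\chi=\mathcal B(0,2)$ and $\epsilon=\mathsf{dist}=4/\rho$. We write $y\in\mathbb R^{n-1}$ for the first $n-1$ coordinates of $x$.

*Proof of Theorem 3.*

**Step 1: hiding one bit.** Let $\theta_t\in\mathbb R^{n-1}$, and let $\phi_t$ be a convex 1-Lipschitz function of $y$, with
$$\|\theta_t\|\le1/4,\qquad\phi_t(\theta_t)\le-\epsilon.\tag{12}$$
For a bit $\beta\in\{0,1\}$, put $x_t^\circ=(\theta_t,\beta)$ and
$$g_t(x)=\max\Big\{\phi_t(y),\ \frac\epsilon4\big(\|x-x_t^\circ\|-\epsilon\big)\Big\}.$$
This function is convex and 1-Lipschitz, with $g_t(x_t^\circ)=-\epsilon^2/4$ and $\chi_t=\mathcal B(x_t^\circ,\epsilon)$.

The optimizer is $x_t^\circ-\mathrm{Proj}(x_t^\circ,\mathcal B(0,\epsilon))$, which is a 1-Lipschitz function of $x_t^\circ$. Hence $V\le\sum_t\|\theta_t-\theta_{t-1}\|$. The optimizer's norm is at most $1/4$ if $\beta=0$ and at least $3/4$ if $\beta=1$. So the two optimal losses differ by at least $1/4$.

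Consider the *blind game*, in which the algorithm is shown $\phi_t$ in place of $g_t$. Suppose that its actions satisfy
$$\phi_t(a_t)\ge2\epsilon\qquad\text{for all }t\le N_0.\tag{13}$$
Then $\phi_t\ge\epsilon$ on each of these views, while the second term of $g_t$ is at most $\epsilon$ on $\chi$. The real game therefore agrees with the blind game for $N_0$ slots, for both values of $\beta$. The average of $R_d$ over $\beta$ is then at least $N_0/8$. After slot $N_0$, we keep the functions fixed.

It remains to achieve (12) and (13) within the budgets. Let $k=\lceil2\ln(68T)\rceil$, and let $C$ be a large absolute constant.

**Step 2: deterministic algorithms with $\min\{n,\rho\}<Ck^2$.** Let $\theta_t=(\pm3\epsilon,0,\dots,0)$, with the sign opposite to that of the first coordinate of $a_t$. Let $\phi_t(y)=|y_1-\theta_{t,1}|-\epsilon$. Then (12) and (13) hold, and the budgets allow $N_0=\min\{S,\lfloor W\rho/6\rfloor\}$.

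From (1) and $W\le S$,
$$N\le\min\{nS,\,W\sqrt n\,\rho\}\qquad\text{and}\qquad N\le\min\{S\rho^{2/3},\,W\rho^2\}.$$
Thus $N=O(k^2N_0)$, which settles this case. From now on, $n,\rho\ge Ck^2$ and the algorithm may be randomized.

**Step 3: a function that resists $\tau$ views.** Fix an integer $\tau\ge1$ and a block $I$ of $q=16k\tau$ coordinates. For each $i\in I$, take a column of cells $(i,j)$, $j=1,2,\dots$. Mark each cell independently with probability $p=1/(16\tau)$. Let $\theta_i$ be $\epsilon$ times the smallest marked $j$ in column $i$, and define
$$\phi(y)=\max_{i\in I}(y_i-\theta_i)-\frac1q\sum_{i\in I}y_i+7\tau\epsilon.$$
This function is convex and 1-Lipschitz. We need three kinds of events.

(i) *Each $\theta_i$ is at most $q\epsilon$.* For a given $i$, this fails with probability $(1-p)^q\le\exp(-k)$.

(ii) *The average of the $\theta_i$ is at least $8\tau\epsilon$.* Failure requires at least $q$ marks among $q/(2p)$ independent cells. By the Chernoff bound, this has probability at most $\exp(-q/6)\le\exp(-k)$. Under (ii), $\phi(\theta)\le-\epsilon$.

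For the third event, we simulate the view at $y$ by uncovering cells. Give cell $(i,j)$ the key $y_i-j\epsilon$. Then $\psi=\max_i(y_i-\theta_i)$ is the largest key of a marked cell. Scan the cells in decreasing order of key, uncovering those still covered, until a marked cell is met. Then uncover all remaining cells with key at least $\psi-2\epsilon$. There are at most three of these in each column.

Within the view, every key changes by at most $\epsilon$. So the uncovered cells determine the view. In particular, given the past, the covered cells remain independent and are marked with probability $p$.

(iii) *Each scan uncovers at most $q$ new cells.* A given scan fails only if its first $q$ new cells are unmarked. This has probability at most $\exp(-k)$.

Under (iii), the first $\tau$ views uncover at most $4q\tau$ cells in total. On the other hand, after the view at $y$, column $i$ has at least $(y_i-\psi)/\epsilon$ uncovered cells. Therefore
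$$\frac1q\sum_{i\in I}y_i-\psi\le4\tau\epsilon,$$
and $\phi(y)\ge3\tau\epsilon$ at each of the first $\tau$ actions.

**Step 4: assembling the frames.** Put $N_0=\lfloor N/(Ck^3)\rfloor$. If $N_0=0$, the first slot already proves the theorem, since $a_1$ does not depend on $\beta$. Otherwise, let $\tau=\lceil N_0/S\rceil$. Split the first $N_0$ slots into $\lceil N_0/\tau\rceil\le S$ frames of length $\tau$, the last possibly shorter. In each frame, use an independent copy of Step 3.

Group the frames into epochs of
$$B=\Big\lfloor\frac1q\min\Big\{n-1,\ \frac1{16q^2\epsilon^2}\Big\}\Big\rfloor$$
frames. The frames of an epoch use disjoint blocks among the first $Bq$ coordinates. Throughout the epoch, $\theta_t$ is the vector of all their thresholds, padded with zeros.

We check that $B\ge1$. If $\tau=1$, this follows from $n,\rho\ge Ck^2$. If $\tau>1$, then $\tau\le2N_0/S$. Since $N\le S\min\{n,\rho^{2/3}\}$, we get $q\le32\min\{n,\rho^{2/3}\}/C$, which suffices for large $C$.

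There are at most $32kT$ columns, $T$ blocks and $T$ scans. So all the events (i)–(iii) hold with probability at least $1-34kT\exp(-k)\ge1/2$. On this event,
$$\|\theta_t\|\le q\epsilon\sqrt{Bq}\le1/4,$$
and both (12) and (13) hold.

The epoch changes at most $N_0/(B\tau)$ times. Under (i), each change moves $\theta_t$ by at most $q\epsilon\sqrt{Bq}$. Also, $Bq$ is at least half the minimum in the definition of $B$. Hence
$$V\le\frac{16kN_0\,q\epsilon}{\sqrt{Bq}}=O\Big(k^3N_0\max\Big\{\frac\tau{\sqrt n\,\rho},\ \frac{\tau^2}{\rho^2}\Big\}\Big).$$
Let $\bar\tau=\max\{1,N/S\}$, so that $\tau\le2\bar\tau$. The last four terms of (1) say exactly that $N\bar\tau\le W\sqrt n\,\rho$ and $N\bar\tau^2\le W\rho^2$. Thus $V=O(W/C)$, which is at most $WD$ for large $C$.

Finally, by averaging, some realization of the marks satisfies (i) and (ii) and makes (iii) hold with probability at least $1/2$ over the algorithm's coins. For this realization and the worse value of $\beta$, we have $\mathbb E[R_d]\ge N_0/16$. ∎

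*Proof of Theorem 5(b).* Here $\epsilon\le1/144$. Let $R=\sqrt\epsilon/4$ and $B=\lfloor1/(144\epsilon)\rfloor$. Let $f_t(x)=\frac12\|x-(0,\dots,0,1)\|^2$.

Use $\lceil2W/R\rceil$ epochs of $B$ slots, which fit within the horizon, and keep the functions fixed afterwards. In each epoch, $x^\circ=(\theta,\beta R)$, where $\theta\in\{\pm3\epsilon\}^B$ is padded with zeros. Thus $\|\theta\|\le R$ and $\|x^\circ\|^2\le\epsilon/8$. In the $i$-th slot of the epoch, set
$$g_t(x)=\max\Big\{|y_i-\theta_i|-\epsilon+2\|x\|^2,\ \ \|x-x^\circ\|^2-\frac{\epsilon^2}{16}\Big\}.$$
This function is 2-strongly convex and 9-Lipschitz on $\chi$, and $g_t(x^\circ)=-\epsilon^2/16$.

On $\mathcal B(x^\circ,\epsilon/4)$, the first term is at most $\epsilon/4-\epsilon+\epsilon/2+\epsilon^2/4\le0$. So this ball is the feasible set throughout the epoch. Each change of epoch moves the optimizer by at most $2R$, which gives $V\le4W$.

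Run the blind game, showing only the first term. Choose the sign of $\theta_i$ opposite to that of the $i$-th coordinate of the action. On the view, the first term is then at least
$$\epsilon+2\|x\|^2\ge2\|x^\circ\|^2+2\|x\|^2\ge\|x-x^\circ\|^2.$$
So the real game agrees with the blind game, and the actions do not depend on $\beta$.

The loss is 3-Lipschitz on $\chi$, so the two optimal losses differ by at least $R-R^2/2-3\epsilon/4\ge R/2$. For the worse value of $\beta$,
$$R_d\ge\frac{2W}R\cdot B\cdot\frac R4=\Omega(W\rho).\qquad∎$$

## V. Conclusions

We determined, up to logarithmic factors, the cost of seeing a time-varying convex constraint only near the current action. In high dimension, the price per unit of path-length ranges from $\rho^2$ to $\rho^{2/3}$, depending on how often the problem changes. A single algorithm adapts to this frequency.

Our bounds count slots rather than arithmetic operations, and we did not optimize their dependence on $\kappa$. The lower bounds use nonsmooth constraints, so they do not cover guarantees that depend on a smoothness constant of $g_t$. They concern the tracking error and the two-sided regret of [1], and signed regret may behave differently. It remains open whether (1) stays correct at intermediate frequencies when only changes of the constraint are counted.

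## VI. Proofs of Lemma 6, Theorem 4 and Theorem 5(a)

*Proof of Lemma 6.* Write $y^+=y(\lambda)$. Optimality in (2), strong convexity and smoothness give, in that order,
$$h(p)\ge h(y^+)+\langle\lambda d-\nabla f(y),\,p-y^+\rangle,$$
$$f(p)\ge f(y)+\langle\nabla f(y),p-y\rangle+\frac{\nu_f}2\|p-y\|^2,$$
$$f(y)\ge f(y^+)-\langle\nabla f(y),y^+-y\rangle-\frac{L_f}2\|d\|^2.$$
Add them, and use $p-y^+=p-y+d$ and $L_f/2\le\lambda/4$. This gives (3).

Now take $p=x^\star$. Since $F(x^\star)\le F(y^+)$,
$$\langle d,y-x^\star\rangle\ge\frac34\|d\|^2+\frac{\nu_f}{2\lambda}\delta^2.$$
For $\lambda=2L_f$, the Cauchy–Schwarz inequality gives both bounds on $\|d\|$. Moreover,
$$\|y^+-x^\star\|^2=\delta^2-2\langle d,y-x^\star\rangle+\|d\|^2\le\Big(1-\frac1{2\kappa}\Big)\delta^2.$$
Taking square roots proves (4). ∎

*Proof of Theorem 4.* The algorithm works in phases. A phase starts in some slot $s$ by playing its center $c$, and the first center is arbitrary. The aim of the phase is to find $c^+=c(2L_f)$, computed with the data of slot $s$, which becomes the next center.

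If $\|c^+-c\|<\mathsf{dist}$, then $c^+$ is known at once and the phase ends. Otherwise, freeze the quadratic
$$\hat f(p)=\langle\nabla f_s(c),p\rangle+L_f\|p-c\|^2.$$
It has condition number 1, and $c^+$ minimizes $\hat f+h_s$ over $\chi$.

For $R=2\,\mathsf{dist},4\,\mathsf{dist},\dots$, run a fresh copy of Algorithm 1 until its first hit. The copy uses the action set $\chi\cap\mathcal B(c,R)$ and the objective $\hat f+h_t$. At the hit $y$, minimize $\hat f+h_t$ over $\chi\cap\mathcal B(y,\mathsf{dist})$. If the minimizer lies in the open ball, make it the next center and end the phase.

Call a phase *clean* if $g_t$ does not change during it. In a clean phase, Theorem 1 with $S=W=1$ shows that each copy hits within $\tilde O(\min\{n,\rho^{2/3}\})$ slots. Any point accepted as the next center equals $c^+$. Once $R\ge\|c^+-c\|$, the hit is within $\mathsf{dist}/4$ of $c^+$ by (4), so the phase ends.

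A clean phase therefore lasts at most $N_1=\tilde O(\min\{n,\rho^{2/3}\})$ slots, where the hidden factor is only logarithmic. Any phase that has not ended after $N_1$ slots is stopped, and its center is kept.

Let $\delta=\|c-x_s^\star\|$, let $\delta'$ be the same quantity for the next phase, and let $\Delta$ be the path-length from $s$ to the start of that phase. In a clean phase, every radius used satisfies $R\le2\|c^+-c\|\le\frac83\delta$. So each action is within $4\delta+\Delta$ of the current optimizer, and by (4),
$$\delta'\le\Big(1-\frac1{4\kappa}\Big)\delta+\Delta.$$

Fewer than $S_g$ phases are not clean. In these, $\delta'$ and all errors are at most $D$. Summing over phases gives $\sum\delta\le4\kappa(V+S_gD)$, and hence $\mathsf{Err}=O\big(\kappa N_1(V+S_gD)\big)$. ∎

*Proof of Theorem 5(a).* Let $r_0=\mathsf{dist}/2$. Play $a_{t+1}=a_t(2L_f)$ if this step has length at most $r_0$. Otherwise, play $a_{t+1}=a_t(\lambda)$, with $\lambda$ chosen so that the step has length $r_0$. Write
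$$\delta=\|a_t-x_t^\star\|,\qquad\delta'=\|a_{t+1}-x_t^\star\|.$$
In the first case, (4) gives $\delta'\le(1-\frac1{4\kappa})\delta$.

In the second case, write $\Lambda g^+=\max_{0\le\mu\le\Lambda}\mu g$ in (2) and take a saddle point. This gives $\mu\ge0$ such that $a_{t+1}$ also solves (2) with $\mu g$ in place of $h$, and $\mu g(a_{t+1})=h(a_{t+1})$. The function $F^\mu=f+\mu g$ then satisfies
$$F^\mu(x_t^\star)\le F(x_t^\star)\le F(a_{t+1})=F^\mu(a_{t+1}).$$

Since $\mu g$ is $\mu\nu_g$-strongly convex, (3) holds for $F^\mu$ with the extra term $\frac{\mu\nu_g}2\|p-a_{t+1}\|^2$ on the right. Take $p=x_t^\star$ and expand the square as in the proof of Lemma 6. This gives
$$\delta'^2\le\delta^2-\frac{\nu_f}\lambda\delta^2-\frac{\mu\nu_g}\lambda\delta'^2 .$$
In particular $\delta'\le\delta$, and so
$$\Big(1+\frac{\nu_f+\mu\nu_g}\lambda\Big)\delta'^2\le\delta^2 .$$

Taking $p=a_t$ instead gives $\frac34\lambda r_0\le\mathcal L_f+\mu\mathcal L_g\le G(\nu_f+\mu\nu_g)$. Therefore
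$$\delta'\le\Big(1+\frac{3r_0}{4G}\Big)^{-1/2}\delta.$$

Thus in every slot $\delta'\le\alpha\delta$, for a constant $\alpha$ with $1/(1-\alpha)=O(\kappa+G/\mathsf{dist})$. Summing as in the proof of Theorem 2 gives $\mathsf{Err}\le(D+V)/(1-\alpha)$. ∎
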